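# Finitely Many Critics in MMD GAN: The Price of Giving Up Injectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD GAN compares two distributions by a kernel two-sample test on the outputs of a critic. Its guarantees were derived for injective critics, although the critics used in practice have fewer outputs than inputs. A rich infinite family of critics is known to make up for this. In this paper, we ask how large a fixed *finite* family must be. We consider continuous critics from a $d$-dimensional cube to $\mathbb R^h$, where $h<d$. When the batch size $B$ is a power of two, we prove that the least number of critics that distinguish all batches of size $B$ is $(2-1/B)\,d/h$, up to an additive error of two. For all distributions, the least number is $2d/h$ up to an additive error of one, which is about twice what joint injectivity requires. The lower bound gives two batches that no critic in the family distinguishes and whose Wasserstein distance is bounded below independently of the critics. It also shows that the $2d+1$ fixed inner functions in Kolmogorov's superposition theorem cannot be reduced to $2d-2$, even if one asks only for uniform approximation.

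## 1 Introduction

Maximum mean discrepancy (MMD) [2] measures the distance between two distributions through a kernel. Li et al. [1] compose a Gaussian kernel with a learned map $f$, called the critic, and train a generator against the resulting test. They call this method MMD GAN. If $f$ is injective, the composed kernel is characteristic, so the loss vanishes only when the two distributions agree.

Their experiments, however, map images to between 16 and 128 outputs, and no continuous map of this shape is injective on the pixel cube. Li et al. conclude that injectivity is needed for their theory but not in practice, and they leave the gap for future study. Later work [3, 4] shows that the maximum over a sufficiently rich infinite family needs no injective member.

Between one critic and a continuum lies the case of finitely many. It already appears in [1], which suggests linear combinations of kernels and, in its appendix, writes the loss as a supremum over a finite union of kernel spaces. It also describes the evidence available after training, since the generator has then faced only finitely many critics. The obvious necessary condition is that $N$ critics with $h$ outputs each be jointly injective. For $d$-dimensional data, this gives $Nh\ge d$.

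In this work, we show that the true threshold is about twice as large, and we determine its dependence on the batch size. Our contributions are as follows.

- In Section 2, we prove a lower bound for arbitrary continuous critics. If $B$ is a power of two and $Nh\le(2-1/B)d-h-1$, then there are two different batches of size $B$ on which every critic has zero loss.
- In Section 3, we show that polynomial critics can distinguish all batches of size $B$ once $Nh\ge(2-1/B)d$. We then locate the threshold for arbitrary distributions.
- In Section 5, we evaluate the bounds at the output sizes and batch size used in [1]. In each case they determine the number of critics needed for that batch size to within one.

Section 4 relates these results to Wasserstein GAN and to Kolmogorov's superposition theorem.

## 2 Two-Sample Test with Finitely Many Critics

Let $\mathcal X=[-1,1]^d$ and $1\le h<d$. A *critic* is a continuous map $f:\mathcal X\to\mathbb R^h$. We write $f_\#\mathbb P$ for the distribution of $f(x)$ when $x\sim\mathbb P$. With the Gaussian kernel $k$, the squared MMD of a critic is

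$$
M_f(\mathbb P,\mathbb Q)=\iint k\big(f(x),f(x')\big)\,d(\mathbb P-\mathbb Q)(x)\,d(\mathbb P-\mathbb Q)(x').
$$

We use only that $k$ is characteristic, in the following form.

**Theorem 1** ([2]). *$M_f(\mathbb P,\mathbb Q)=0$ if and only if $f_\#\mathbb P=f_\#\mathbb Q$.*

### 2.1 MMD with a Family of Critics

For a family $\mathcal F=(f_1,\dots,f_N)$, the MMD GAN loss is

$$
M_{\mathcal F}(\mathbb P,\mathbb Q)=\max_{i\le N}M_{f_i}(\mathbb P,\mathbb Q).
$$

Any positive linear combination of the $N$ kernels has zero MMD on the same pairs. We call $\mathcal F$ *characteristic* if $M_{\mathcal F}(\mathbb P,\mathbb Q)=0$ implies $\mathbb P=\mathbb Q$. The loss is weakly continuous, and the distributions on $\mathcal X$ form a weakly compact set. Being characteristic is therefore equivalent to the weak$^*$ topology guarantee of [1], which says that $M_{\mathcal F}(\mathbb P,\mathbb P_n)\to0$ exactly when $\mathbb P_n$ converges to $\mathbb P$ in distribution.

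A *batch of size $B$* is a distribution $\frac1B\sum_{b=1}^B\delta_{x_b}$, where points may repeat. Let $N_B(d,h)$ be the least size of a family whose loss is positive on every pair of different batches of size $B$. Let $N_\infty(d,h)$ be the least size of a characteristic family. The case $B=1$ is joint injectivity, so $N_1(d,h)=\lceil d/h\rceil$.

### 2.2 A Lower Bound for Arbitrary Critics

Let $W_1$ denote the Wasserstein distance with Euclidean cost.

**Theorem 2.** *Let $B=2^\ell$, where $\ell$ is an integer with $0\le\ell\le d-h$. Suppose that*

$$
(N+1)h\ \le\ 2d-1-\frac{d-h-\ell}{B}. \tag{1}
$$

*Then for every family $\mathcal F$ of $N$ continuous critics, there are batches $\mathbb P,\mathbb Q$ of size $B$ such that*

$$
M_{\mathcal F}(\mathbb P,\mathbb Q)=0
\qquad\text{and}\qquad
W_1(\mathbb P,\mathbb Q)\ge\frac1{8B^4}.
$$

The theorem places no restriction on the architecture or Lipschitz constant of the critics. For $\ell=0$, condition (1) reads $Nh<d$, which is the Borsuk–Ulam condition. For $\ell=d-h$, it reads $(N+1)h<2d$.

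The factor two has a simple source. A critic has zero loss if the two batches can be matched so that matched points have equal outputs, and each critic may use its own matching. This imposes $BNh$ equations on $2Bd$ coordinates. The count alone proves nothing, because the equations always have the trivial solutions $\mathbb P=\mathbb Q$.

To obtain a nontrivial solution, we start from one point and split every point in two, $\ell+1$ times in succession. Each critic is assigned to one round of splitting, and that round determines its matching. We add equations that make the lengths of the splitting vectors a martingale, which forces one of the final points to stay away from all the others. A Borsuk–Ulam theorem on a product of spheres then solves all the equations together. Complete proofs of all our results are in Appendix A.

## 3 Matching Families of Critics

We next show that the term $d/B$ in (1) is not an artifact of the proof.

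**Theorem 3.** *Let $B\ge1$ be any integer, and suppose that $Nh\ge(2-1/B)d$. Then there is a family $\mathcal F$ of $N$ polynomial critics of degree at most $2B-1$ such that $M_{\mathcal F}(\mathbb P,\mathbb Q)>0$ whenever $\mathbb P\ne\mathbb Q$ are each supported on at most $B$ points.*

For arbitrary distributions, the upper bound comes from a classical result.

**Theorem 4** (Kolmogorov [5]). *There are continuous functions $\varphi_1,\dots,\varphi_{2d+1}:\mathcal X\to\mathbb R$ such that every continuous function on $\mathcal X$ equals $\sum_qg_q\circ\varphi_q$ for some continuous $g_q:\mathbb R\to\mathbb R$.*

Together with Theorem 2, these results give both thresholds.

**Corollary 5.** *Let $1\le h<d$.*

*(a) If $B$ is a power of two and $x=(2-1/B)\,d/h$, then*

$$\lfloor x\rfloor-1\le N_B(d,h)\le\lceil x\rceil .$$

*(b) For arbitrary distributions,*

$$\lceil 2d/h\rceil-1\le N_\infty(d,h)\le\lfloor 2d/h\rfloor+1 .$$

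*(c) Let $\varphi_1,\dots,\varphi_N:\mathcal X\to\mathbb R$ be continuous. If the sums $\sum_qg_q\circ\varphi_q$ with continuous $g_q$ are dense in $C(\mathcal X)$, then $N\ge2d-1$. If $N\le2d-3$, then some $1$-Lipschitz function has uniform distance at least $1/(256d^4)$ from all these sums.*

### 3.1 Neural Network Critics

A finite characteristic family must be irregular. The next proposition applies two classical arguments, credited in Section 4, to our setting.

**Proposition 6.** *Let $\mathcal F$ be a family of $N$ critics, and let $U\subset\mathcal X$ be an open ball.*

*(a) Suppose that every critic is $C^\infty$ on $U$, and that $\mathbb P$ has a density bounded below by a positive constant on $U$. Then $M_{\mathcal F}(\mathbb P,\mathbb Q)=0$ for some $\mathbb Q\ne\mathbb P$.*

*(b) Suppose that every critic is affine on $U$, and that $N\le(\ell+1)\lfloor(d-1)/h\rfloor$ for an integer $\ell\ge0$. Then two different batches of size $2^\ell$ have zero loss.*

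Consider finitely many feed-forward networks, applied sample by sample, whose activations are continuous and are smooth except at finitely many points. Such networks are smooth on a common ball. To see this, treat the units in order. Each pre-activation is either constant on the current ball or avoids the exceptional points on a smaller ball. For ReLU and leaky ReLU, the same argument gives a ball on which all the networks are affine.

Hence no finite family of such networks is characteristic when $h<d$. Moreover, the number of ReLU critics needed for batches grows at least logarithmically in $B$, whereas $\lceil2d/h\rceil$ polynomial critics suffice for each $B$.

## 4 Related Works

**Connection with WGAN.** Li et al. [1] interpret Wasserstein GAN as first-order moment matching and MMD GAN as matching moments of all orders. For fixed critics, this difference can be counted. First-order matching with $N$ scalar critics maps a batch continuously to $N$ numbers, so invariance of domain forces $N\ge Bd$. Amir et al. [8] show that $2Bd+1$ suffice. By Theorem 3, a characteristic kernel reduces the number to at most $2d$.

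**Connection with superposition theorems.** By the Hahn–Banach theorem, a family is characteristic exactly when the sums $\sum_ig_i\circ f_i$ are dense in $C(\mathcal X)$. The closest earlier lower bound is due to Sternfeld [6]. He proves that *exact representation* of all continuous functions on a compact metric space of dimension $d\ge2$ needs $2d+1$ scalar inner functions.

Exact representation is dual to an inequality $\max_i\|(f_i)_\#\mu\|_{TV}\ge c\|\mu\|_{TV}$ for all signed measures $\mu$. A failure of this inequality gives measures with relatively small marginals, which does not rule out density. Theorem 2 gives marginals that are exactly zero. For density with arbitrary continuous inner functions on the cube, the best earlier bound we know is the elementary $N\ge d+1$, which follows from invariance of domain. Corollary 5(c) raises it to $2d-1$.

Vitushkin and Henkin [7] rule out density for finitely many scalar $C^1$ inner functions in the plane. Proposition 6(a) uses the older method of counting derivatives, which goes back to Hilbert and Ostrowski.

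**Difference from multiset embeddings.** Sorted linear projections are studied as embeddings of multisets in [9, 11], and the corresponding tomography problem is studied in [10]. Proposition 6(b) is the familiar cube construction from that literature, and it relies on linearity. Theorem 2 holds for arbitrary continuous maps. The proof of Theorem 3 starts with a dimension count of the kind used in [8, 9], and then saves $d/B$ outputs by passing to a small cube.

**Other topological works.** Borsuk–Ulam theorems for products of spheres are due to Fadell and Husseini [12] and Ramos [13], and Lemma 7 below is a version of their method. Binary trees of spheres appear in Gromov's waist theorem [14]. Related obstructions are known for $k$-regular maps [15]. Our additions are the martingale equations and the assignment of critics to rounds.

## 5 Numerical Examples

Table 1 evaluates the bounds at the batch size $B=64$ and the output sizes used in [1]. We take images of size $28\times28$ for MNIST, $32\times32\times3$ for CIFAR-10, and $64\times64\times3$ for CelebA and LSUN.

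| Dataset | $d$ | $h$ | $N_1$ | $N_{64}$ | $N_\infty$ | ReLU critics, $B=64$ |
|---|---|---|---|---|---|---|
| MNIST | 784 | 16 | 49 | 97–98 | 97–99 | $\ge337$ |
| CIFAR-10 | 3072 | 128 | 24 | 47–48 | 47–49 | $\ge162$ |
| CelebA | 12288 | 64 | 192 | 381 | 383–385 | $\ge1338$ |
| LSUN | 12288 | 128 | 96 | 190–191 | 191–193 | $\ge666$ |

*Table 1: Number of critics needed on the full pixel cube, computed from Theorems 2 and 3, Corollary 5(b) and Proposition 6(b).*

If both distributions are confined to a manifold of dimension greater than $h$, Theorem 2 can be applied in a chart. The lower bounds on $N_B$ and $N_\infty$ then hold with $d$ equal to the dimension of the manifold.

## 6 Discussion

We have measured how far injectivity can be relaxed in MMD GAN when the family of critics is finite. One injective critic needs $d$ outputs. A characteristic family of continuous critics with $h<d$ outputs each needs $2d$ outputs in total, up to an error of $h$. For batch sizes that are powers of two, the threshold moves between these values as $(2-1/B)d$, up to an error of $2h$.

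These are worst-case statements in which the critics are fixed before the distributions are chosen. They do not say that training reaches an undetected pair, and the constructions in Section 3 come with no bound on testing power. Two questions remain open. We do not know which of $2d-1$, $2d$ and $2d+1$ equals $N_\infty(d,1)$. We also do not know whether Theorem 3 is tight up to an additive constant when $B$ is not a power of two.

## A Technical Proof

### A.1 Proof of Theorem 2

Let $m=\ell+1$, and let $G=\{\pm1\}^m$ with coordinatewise multiplication, so that $|G|=2B$. We write $\mathbb E_\omega$ for the average over $\omega\in G$. For $A\subset\{1,\dots,m\}$ and a function $u$ on $G$, put

$$
\chi_A(\omega)=\prod_{a\in A}\omega_a,\qquad \widehat u(A)=\mathbb E_\omega[\chi_A(\omega)u(\omega)].
$$

Let $V_j$ be the space of functions $v_j:G\to\mathbb R^d$ that depend only on $\omega_1,\dots,\omega_j$ and are odd in $\omega_j$. Its dimension is $n_j=2^{j-1}d$. Define

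$$
S_j=\{v_j\in V_j:\mathbb E_\omega\|v_j(\omega)\|=1\},\qquad S=S_1\times\dots\times S_m .
$$

The group $G$ acts by $(gv_j)(\omega)=v_j(g\omega)$. Radial projection identifies $S_j$ equivariantly with the round unit sphere of $V_j$.

We say that a continuous function $F:S\to\mathbb R$ has *level $j$* if there is a nonempty set $A$ with $\max A=j$ such that $F(gv)=\chi_A(g)F(v)$ for all $g$ and $v$.

**Lemma 7.** *A collection consisting of $e_j<n_j$ functions of level $j$, for each $j=1,\dots,m$, has a common zero in $S$.*

*Proof.* If $j$ is the first index with $g_j=-1$, then $g$ acts on $V_j$ as $-1$. Hence $G$ acts freely on $S$. Each character $\chi_A$ defines a real line bundle $L_A$ on $S/G$. We use cohomology with coefficients in $\mathbb F_2$ and the standard properties of Stiefel–Whitney classes [16]. Put $t_j=w_1(L_{\{j\}})$. Then $w_1(L_A)=\sum_{a\in A}t_a$.

The given functions form a section of a direct sum of bundles $L_A$, with one summand for each function. If the functions have no common zero, then the top Stiefel–Whitney class

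$$
w=\prod_A\Big(\sum_{a\in A}t_a\Big)
$$

vanishes, where the product runs over the summands. We show that $w\ne0$.

Let $Y_j=(S_1\times\dots\times S_j)/\{\pm1\}^j$, and let $Y_0$ be a point. The $j$-th generator acts trivially on $S_1,\dots,S_{j-1}$ and antipodally on $S_j$. Thus $Y_j\to Y_{j-1}$ is a bundle with fiber $\mathbb{RP}^{n_j-1}$, and $t_j$ restricts to the generator of the cohomology ring of the fiber. By the Leray–Hirsch theorem, $H^*(Y_j)$ is free over $H^*(Y_{j-1})$ with basis $1,t_j,\dots,t_j^{n_j-1}$. This has two consequences:

- The monomials $\prod_jt_j^{a_j}$ with all $a_j<n_j$ form a basis of $H^*(S/G)$.
- The class $t_j^{n_j}$ equals a polynomial in $t_1,\dots,t_j$ whose degree in $t_j$ is less than $n_j$.

Order monomials lexicographically, comparing the exponent of $t_m$ first, then that of $t_{m-1}$, and so on. By repeated use of the second fact, every monomial outside the basis is a sum of strictly smaller basis monomials.

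The largest term of $\sum_{a\in A}t_a$ is $t_{\max A}$. The largest monomial in the expansion of $w$ is therefore $\prod_jt_j^{e_j}$, and its coefficient is one. This is a basis monomial, and rewriting the smaller monomials cannot cancel it. Hence $w\ne0$. ∎

The next lemma assigns the critics to rounds. Put $c_j=\max(m-1-j,0)$.

**Lemma 8.** *Under the assumptions of Theorem 2, there are integers $0=s_0\le s_1\le\dots\le s_m=N$ such that*

$$
h\Big(s_j-\frac{s_{j-1}}2\Big)+c_j<d\qquad(1\le j\le m). \tag{2}
$$

*Proof.* Let $E=2d-1-(N+1)h$. By (1), we have $BE\ge d-h-\ell\ge0$. Define integers

$$
T_j=2d-h-2(m-j)-2^{m-j}E\quad(0\le j<m),\qquad T_m=Nh=2d-h-1-E .
$$

This sequence is increasing, and direct substitution gives

$$
T_j-\tfrac12T_{j-1}=d-\tfrac h2-c_j\qquad(1\le j\le m).
$$

Also $T_0=2d-h-2\ell-2-2BE\le h-2$. Set $s_j=\max(0,\lfloor T_j/h\rfloor)$. Then $s_0=0$, $s_m=N$, and the sequence is nondecreasing.

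If $s_j=0$, the left side of (2) is $c_j\le\ell<d$. Otherwise $hs_j\le T_j$. Since $hs_{j-1}\ge T_{j-1}-h+1$, the left side is then at most

$$
T_j-\tfrac12T_{j-1}+\tfrac{h-1}2+c_j=d-\tfrac12 .\qquad∎
$$

*Proof of Theorem 2.* Assign critic $i$ to the round $j(i)$ for which $s_{j(i)-1}<i\le s_{j(i)}$. For $v\in S$, define

$$
x(\omega)=\sum_{j=1}^m8^{-j}v_j(\omega),\qquad r_j(\omega)=\|v_j(\omega)\| .
$$

The function $r_j$ is nonnegative, has mean one, and depends only on $\omega_1,\dots,\omega_{j-1}$. Hence $r_j\le2^{j-1}$ and $\|x(\omega)\|\le1/6$. In particular, $x(\omega)\in\mathcal X$.

**The equations.** We impose

$$
\widehat{f_i\circ x}(A)=0\qquad\text{for all } i\le N\text{ and all } A\ni j(i), \tag{3}
$$

$$
\widehat{r_{j+1}}(A)-\widehat{r_j}(A)=0\qquad\text{for all } j\le m-1\text{ and } \emptyset\ne A\subset\{1,\dots,j-1\}. \tag{4}
$$

Replacing $v$ by $gv$ replaces $x(\omega)$ by $x(g\omega)$ and $r_j(\omega)$ by $r_j(g\omega)$. It therefore multiplies each Fourier coefficient at $A$ by $\chi_A(g)$. So each scalar equation is given by a continuous function of level $\max A$.

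We count the scalar equations of level $q$. Each critic with $j(i)=q$ contributes $2^{q-1}h$ of them. Each critic with $j(i)<q$ contributes $2^{q-2}h$, and the other critics contribute none. In (4), each of the $c_q$ indices $j$ with $q+1\le j\le m-1$ contributes $2^{q-1}$. By (2), the total is

$$
2^{q-1}\Big[h\Big(s_q-\frac{s_{q-1}}2\Big)+c_q\Big]<2^{q-1}d=n_q .
$$

Lemma 7 gives a point $v\in S$ that satisfies (3) and (4).

**The loss is zero.** Let $\mathbb P$ be the batch of the points $x(\omega)$ with $\prod_a\omega_a=1$, and let $\mathbb Q$ be the batch of those with $\prod_a\omega_a=-1$. Both have size $B$. By (3), the value $f_i(x(\omega))$ does not depend on $\omega_{j(i)}$. Flipping this coordinate is a bijection between the two index sets. Hence $(f_i)_\#\mathbb P=(f_i)_\#\mathbb Q$ for every $i$, and $M_{\mathcal F}(\mathbb P,\mathbb Q)=0$.

**The batches are far apart.** Equation (4) also holds for $A=\emptyset$, because every $r_j$ has mean one. It follows that $r_j$ is the average of $r_{j+1}$ over the two values of $\omega_j$. In particular, $r_{j+1}\le2r_j$ pointwise. Since $r_1=1$, we can also choose the coordinates of a point $\omega^*$ one at a time so that $r_j(\omega^*)\ge1$ for all $j$.

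Let $\omega\ne\omega^*$, and let $j$ be the first coordinate at which they differ. Then $v_a(\omega)=v_a(\omega^*)$ for $a<j$, and $v_j(\omega)=-v_j(\omega^*)$. Put $r=r_j(\omega)=r_j(\omega^*)\ge1$. At both points we have $r_{j+a}\le2^ar$, so

$$
\|x(\omega)-x(\omega^*)\|\ \ge\ 2r\,8^{-j}\Big(1-\sum_{a\ge1}4^{-a}\Big)=\tfrac43\,r\,8^{-j}\ \ge\ 8^{-m}.
$$

Thus one batch has an atom of mass $1/B$ at distance at least $8^{-m}=1/(8B^3)$ from the support of the other. Therefore $W_1(\mathbb P,\mathbb Q)\ge1/(8B^4)$. ∎

### A.2 Proof of Theorem 3

We use two facts about semialgebraic sets [17, Chapter 4].

- For a semialgebraic map, the set $Y_q$ of points with a $q$-dimensional fiber is semialgebraic. If it is nonempty, its preimage has dimension $\dim Y_q+q$.
- Every nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

Let $\Pi$ be the vector space of $N$-tuples of polynomial maps $\mathbb R^d\to\mathbb R^h$ of degree at most $2B-1$. A *pattern* $\pi$ consists of an integer $n$ with $2\le n\le2B$ and partitions $\pi_1,\dots,\pi_N$ of $\{1,\dots,n\}$, none of which has a singleton block. There are finitely many patterns. For $f\in\Pi$, let $Z_\pi(f)$ be the set of tuples $(x_1,\dots,x_n)$ of distinct points of $\mathbb R^d$ such that $f_i(x_a)=f_i(x_b)$ whenever $a$ and $b$ lie in the same block of $\pi_i$.

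Fix a tuple of $n$ distinct points. Polynomials of degree at most $n-1$ can take arbitrary values at these points. Membership of the tuple in $Z_\pi(f)$ therefore imposes $h\sum_i(n-|\pi_i|)$ independent linear conditions on $f$, where $|\pi_i|$ is the number of blocks. Since $|\pi_i|\le n/2$, there are at least $nNh/2$ conditions. The set of pairs $(f,z)$ with $z\in Z_\pi(f)$ thus has dimension at most

$$
\dim\Pi+n\Big(d-\frac{Nh}2\Big)\ \le\ \dim\Pi+\frac{nd}{2B}\ \le\ \dim\Pi+d .
$$

By the first fact, the set of $f$ with $\dim Z_\pi(f)>d$ has dimension less than $\dim\Pi$. We may therefore fix $f$ such that $\dim Z_\pi(f)\le d$ for every pattern.

A constant tuple $(y,\dots,y)$ never belongs to $Z_\pi(f)$. By the second fact, the set of $y\in\mathbb R^d$ for which it belongs to the closure of $Z_\pi(f)$ has dimension less than $d$. Choose $y$ outside all these sets. For small $\varepsilon>0$, no tuple in any $Z_\pi(f)$ has all its points in the cube $y+\varepsilon\mathcal X$. Let $\mathcal F$ consist of the critics $x\mapsto f_i(y+\varepsilon x)$.

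Suppose that $\mathbb P\ne\mathbb Q$ are each supported on at most $B$ points and have zero loss. The signed measure $\mathbb P-\mathbb Q$ has nonzero weights at $n$ distinct points, where $2\le n\le2B$. Partition these points according to the value of the $i$-th critic. By Theorem 1, the weights in each block sum to zero, so no block is a singleton. The rescaled points then form a tuple of some $Z_\pi(f)$ inside $y+\varepsilon\mathcal X$, which is a contradiction. ∎

### A.3 Proof of Corollary 5

(a) The upper bound is Theorem 3. For the lower bound, take $\ell=\min(\log_2B,\,d-h)$. Then $(d-h-\ell)/2^\ell\le d/B$. A batch of size $2^\ell$ is also a batch of size $B$, by repeating its points. Theorem 2 therefore gives $(N_B+1)h>2d-1-d/B$. Hence $N_B>x-1-1/h\ge x-2$, and so $N_B\ge\lfloor x\rfloor-1$.

(b) Theorem 2 with $\ell=d-h$ gives $(N_\infty+1)h\ge2d$. For the upper bound, group the functions of Theorem 4 into $\lceil(2d+1)/h\rceil=\lfloor2d/h\rfloor+1$ critics, padding with zero coordinates. Zero loss implies $(\varphi_q)_\#\mathbb P=(\varphi_q)_\#\mathbb Q$ for all $q$. Every continuous function then has the same integral under $\mathbb P$ and $\mathbb Q$, so $\mathbb P=\mathbb Q$.

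(c) If the sums are dense, the argument in (b) shows that the family is characteristic, and therefore $N\ge2d-1$.

Now let $N\le2d-3$. Condition (1) holds with $h=1$ and $\ell=\lceil\log_2(d-1)\rceil$, and then $B<2d$. Theorem 2 gives batches with $W_1(\mathbb P,\mathbb Q)\ge1/(128d^4)$ on which every sum $s=\sum_qg_q\circ\varphi_q$ has equal integrals. By Kantorovich duality, some $1$-Lipschitz function $u$ satisfies $\int u\,d(\mathbb P-\mathbb Q)=W_1(\mathbb P,\mathbb Q)$. Hence $2\|u-s\|_\infty\ge1/(128d^4)$ for every such $s$. ∎

### A.4 Proof of Proposition 6

(a) Since $h<d$, we can choose $p$ with $\binom{p+d}{d}>N\binom{p+h}{h}$. For $g\in C^\infty(\mathbb R^h)$ and $|\alpha|\le p$, the chain rule on $U$ gives

$$
\partial^\alpha(g\circ f_i)=\sum_{|\beta|\le p}C_{(i,\beta),\alpha}\cdot(\partial^\beta g)\circ f_i ,
$$

where the coefficients are smooth and do not depend on $g$. The matrix $C(x)$ has more columns than rows. Its rank is constant near a point where the rank is largest, so on a small ball it has a smooth nonzero null vector $(a_\alpha(x))_\alpha$. The nonzero differential operator $L=\sum_\alpha a_\alpha\partial^\alpha$ annihilates every $g\circ f_i$ on this ball.

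Choose a test function $\psi$ supported in the ball such that $\rho=L^*\psi\ne0$, where $L^*$ is the formal adjoint. Then

$$
\int(g\circ f_i)\,\rho\,dx=\int L(g\circ f_i)\,\psi\,dx=0
$$

for all $i$ and all smooth $g$. Thus $(f_i)_\#(\rho\,dx)=0$, and in particular $\int\rho\,dx=0$. For small $\varepsilon>0$, the measure $\mathbb Q=\mathbb P+\varepsilon\rho\,dx$ is a probability distribution that differs from $\mathbb P$ and has zero loss.

(b) Divide the critics into $m=\ell+1$ groups, each with at most $d-1$ outputs in total. For group $j$, choose a unit vector $u_j$ in the common kernel of the linear parts of its critics. Let $y$ be the center of $U$. For small $\varepsilon>0$, the points

$$
x(\omega)=y+\varepsilon\sum_{j=1}^m8^{-j}\omega_ju_j,\qquad \omega\in\{\pm1\}^m,
$$

are distinct and lie in $U$. Flipping $\omega_j$ preserves the outputs of group $j$. Splitting the points by the sign of $\prod_a\omega_a$ therefore gives two different batches of size $2^\ell$ with zero loss. ∎
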